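# Dynamical Sparse Signal Recovery with Fixed-Time Convergence for Every Dictionary via Threshold Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Signed-power versions of the locally competitive algorithm were designed to solve the sparse recovery (SR) problem in a time independent of the initial condition. We show that the known system of this type has no such bound when the measurements are underdetermined. We then add one scalar state, which raises the threshold in response to the residual. For every nonzero dictionary, with gains chosen from the dictionary alone, the new system reaches an exact LASSO solution within a time independent of the initial condition, the measurements and the regularization parameter. Its vector field is continuous and requires no linear solve. If the restricted isometry constant satisfies $\delta_{2s}<1/\sqrt2$ and the LASSO solution is $s$-sparse, the bound is dimension-free for a radial nonlinearity and logarithmic in the signal length for a node-wise one. The constant $1/\sqrt2$ cannot be increased by any system that depends continuously on the dictionary and keeps every solution stable.

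*Keywords:* Sparse Recovery, Dynamical System, Fixed-Time Convergence, Threshold Feedback

## 1. Introduction

The aim of sparse recovery is to estimate a signal $\omega\in\mathbb R^N$ with few nonzero entries from measurements

$$y=\Phi\omega+\varepsilon,\tag{1}$$

where $\Phi\in\mathbb R^{M\times N}$ is a nonzero matrix, called the dictionary, $\varepsilon$ is noise, and typically $M\ll N$. A standard estimate is the LASSO [1], that is, an element of

$$S=\arg\min_a F_\lambda(a),\qquad F_\lambda(a)=\tfrac12\|y-\Phi a\|^2+\lambda\|a\|_1,\qquad\lambda>0.\tag{2}$$

The set $S$ is nonempty and compact. Iterative methods such as [2] approach it step by step, whereas a continuous-time system may reach it exactly. We review such systems first.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $Q=\Phi^T\Phi$, and $0<\alpha<1<\beta$. The maps $H_\theta(u)=\max(|u|-\theta,0)\operatorname{sign}(u)$ and $\lceil u\rfloor^\alpha=|u|^\alpha\operatorname{sign}(u)$ act element-wise.

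### 1.1. From the LCA to Fixed-Time Systems

The locally competitive algorithm (LCA) [3] is the system $\dot u=-r$, with $r$ as in (3) below. It converges exponentially when the active sets it visits are well conditioned [4]. Yu, Zheng and Barbot [5] replaced $r$ by $\lceil r\rfloor^\alpha$ to obtain finite-time convergence. Ren et al. [6] added a second power:

$$\dot u=-\lceil r\rfloor^\alpha-\lceil r\rfloor^\beta,\qquad r=u-a+\Phi^T(\Phi a-y),\qquad a=H_\lambda(u).\tag{3}$$

Their main result [6, Theorem 2] gives the settling time

$$\frac{2\gamma}{1-\delta}\left(\frac1{1-\alpha}+\frac{N^{(\beta-1)/2}}{\beta-1}\right).\tag{4}$$

Here $\delta<1$ is an isometry constant for the active sets visited, and $\gamma$ depends on $N$ and on bounds along the trajectory.

Garg and Baranwal [7] proposed a related proximal flow, CAPPA, and analyzed it under the restricted isometry property (RIP) with inequalities valid for sparse states. The bounds for the general proximal flows of [8] involve a modulus of strong monotonicity, which (2) lacks when $M<N$.

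Most recently, Wu et al. [9] obtained a prescribed settling time independent of all the data. Their theorem concerns (2) with an added $\ell_2$ penalty. Their system is a Newton flow, so its velocity is the solution of a state-dependent linear system.

### 1.2. From a Constant Threshold to Threshold Feedback

The difficulty for (3) is the kernel of $\Phi$. A state can be arbitrarily far from $S$ along the kernel while $r$ stays bounded, and then no power of $r$ brings it back in bounded time. The restoring force along the kernel is set by the threshold, so we let the threshold grow when the state is far from $S$.

Decreasing thresholds are well known in digital continuation methods [10, 11]. For the LCA they were suggested and simulated, without a convergence proof, in [4, Sections IV-C and V-B]. These schemes start from a suitably large threshold. Here the threshold starts anywhere and finds the right scale by feedback.

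This paper makes three contributions.

(i) We prove that (3) is not fixed-time convergent when $M<N$, so (4) cannot then hold with constants independent of the initial condition. If instead $\|Q-I\|\le\delta<1$, we replace (4) by a bound logarithmic in $N$ (Proposition 1).

(ii) We give a system with $N+1$ states which, for suitable constant gains, is fixed-time stable for every dictionary, even if (2) has many solutions. For given exponents the bound depends only on $\Phi$. With decreasing gains, the radial version converges in fixed time using no information about $\Phi$ for its tuning except an upper bound on $\|\Phi\|$ (Theorem 1 and Corollary 1).

(iii) If $\delta_{2s}\le\delta<1/\sqrt2$ and (2) has an $s$-sparse solution, the radial version settles from every initial state within

$$C(\delta)\left(\frac1{1-\alpha}+\frac1{\beta-1}\right).$$

Nothing is assumed about the active sets (Corollary 2). The constant $1/\sqrt2$ is optimal among continuous systems that keep every solution stable (Proposition 2).

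To our knowledge, these are the first global fixed-time bounds for the underdetermined problem (2) that are uniform in $y$ and $\lambda$ and require no linear solve. Unlike the bound of [9], they depend on the conditioning of $\Phi$. Proposition 2 shows that some such dependence is unavoidable in the class just described.

Section 2 presents the obstruction and the new system, and Section 3 proves the main theorem. Section 4 evaluates the bound for general and RIP dictionaries. Section 5 concludes.

## 2. Dynamical System for Sparse Recovery with Threshold Feedback

### 2.1. Preliminaries on Fixed-Time Convergence

Our vector fields are continuous but not Lipschitz. We do not assume uniqueness of solutions, and all convergence statements concern every maximal forward solution.

**Definition 1** (cf. [12]). *A system $\dot x=f(t,x)$ is fixed-time convergent with bound $T_{\max}$ if every solution starting at $t=0$ exists for all $t\ge0$ and rests at an equilibrium for $t\ge T_{\max}$. It is fixed-time stable if, in addition, every equilibrium is Lyapunov stable.*

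We use two standard facts. The first is a form of the criterion in [13].

**Lemma 1.** *Let $g$ be continuous and positive on $(0,\infty)$, with $T_g:=\int_0^\infty dx/g(x)<\infty$, and let $k>0$. Let $X>0$ be locally absolutely continuous on an interval. If $\dot X\ge kg(X)$ almost everywhere, or $\dot X\le-kg(X)$ almost everywhere, then the interval has length at most $T_g/k$.*

*Proof.* The function $\int_0^{X(t)}dx/g(x)$ takes values in $[0,T_g]$ and is monotone with speed at least $k$. □

**Lemma 2.** *Let $f(t,x,\Phi)$ be continuous. Suppose that the constant $x^*$ is the only solution of $\dot x=f(t,x,\Phi_0)$ with $x(0)=x^*$. Then for all $T,R>0$, every solution with $(x(0),\Phi)$ close enough to $(x^*,\Phi_0)$ stays within distance $R$ of $x^*$ on $[0,T]$.*

*Proof.* Otherwise there are solutions with $(x_n(0),\Phi_n)\to(x^*,\Phi_0)$ that first reach distance $R$ at times $t_n\le T$. They are uniformly Lipschitz up to these times. By the Arzelà–Ascoli theorem, a subsequence converges to a solution for $\Phi_0$ that starts at $x^*$ and reaches distance $R$. This is a contradiction. □

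### 2.2. Limits of the Constant Threshold

**Proposition 1.** *For all $y$ and $\lambda>0$, system (3) has the following properties.*

*1) If $\|Q-I\|\le\delta<1$, it is fixed-time convergent with*

$$T_{\max}=\frac{3}{2(1-\delta)}\left(\frac{1+\alpha}{1-\alpha}+\ln N+\frac{\beta+1}{\beta-1}\right).$$

*2) If $\ker\Phi\ne\{0\}$, then for every $T$ it has a solution with $a(t)\notin S$ on $[0,T]$.*

*Proof.* Put $\Psi(r)=\sum_i\left(\frac{|r_i|^{1+\alpha}}{1+\alpha}+\frac{|r_i|^{1+\beta}}{1+\beta}\right)$, so that $\dot u=-\nabla\Psi(r)$.

1) Almost everywhere, $\dot r=\dot u+(Q-I)\dot a$ and $\|\dot a\|\le\|\dot u\|$. Hence $\dot\Psi\le-(1-\delta)\|\nabla\Psi\|^2$. In particular $r$ is bounded. So is $u$, because $\|r+\Phi^Ty\|\ge(1-\delta)\|u\|$.

Let $m_i=\max(|r_i|^{1+\alpha},|r_i|^{1+\beta})$, $p=\frac{2\alpha}{1+\alpha}$ and $q=\frac{2\beta}{1+\beta}$. Then $X:=\frac23\Psi\le\sum_im_i$ and $(\partial_i\Psi)^2\ge\max(m_i^p,m_i,m_i^q)$. Since $p<1<q$, summation gives

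$$\dot X\le-\tfrac23(1-\delta)\max(X^p,\,X,\,N^{1-q}X^q).$$

Apply Lemma 1, splitting the integral at $1$ and $N$.

2) Choose $\nu\in\ker\Phi$ with maximal support $J$. Then every kernel vector vanishes outside $J$. Let $\sigma$ equal $\operatorname{sign}\nu$ on $J$ and zero elsewhere. Let $\bar r=\lambda\sigma+\Phi^T\zeta$ minimize $\Psi$ over $\lambda\sigma+\operatorname{range}\Phi^T$. By optimality, $v:=\nabla\Psi(\bar r)\in\ker\Phi$.

The function $\frac12\|\Phi x-y-\zeta\|^2+\lambda\|x_{J^c}\|_1$ is invariant under $\ker\Phi$ and coercive on its orthogonal complement, so it has a minimizer $\bar x$. Thus

$$\Phi^T(\Phi\bar x-y)+\lambda\sigma'=\Phi^T\zeta$$

for some $\sigma'$ that vanishes on $J$ and satisfies $\sigma'_i\in\partial|\cdot|(\bar x_i)$ outside $J$. Define

$$a(t)=\bar x+R\nu-tv,\qquad u(t)=a(t)+\lambda(\sigma+\sigma').$$

For large $R$ and $t\in[0,T]$, the vector $\sigma+\sigma'$ is a subgradient of $\|\cdot\|_1$ at $a(t)$. Hence $a=H_\lambda(u)$, the residual equals $\bar r$, and $u$ solves (3). Since $S$ is bounded, $a(t)\notin S$ on $[0,T]$ for large $R$. □

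**Remark 1.** Part 2) also holds for CAPPA. That flow is $\dot x=-k(\|D\|)D$, with a scalar gain $k$, a step $\tau>0$, and $D=x-H_{\tau\lambda}(x-\tau\Phi^T(\Phi x-y))$. Repeat the construction with $\Psi=\frac12\|\cdot\|^2$, so that $\bar r\in\ker\Phi$. For large $R$, the line $x(t)=\bar x+R\nu-t\,k(\tau\|\bar r\|)\tau\bar r$ has $D=\tau\bar r$ on $[0,T]$, and is therefore a solution.

### 2.3. Dynamical System with Threshold Feedback

The proposed system has states $u\in\mathbb R^N$ and $z\ge0$, and output $a$:

$$\begin{aligned}\dot u&=-\psi(r), & r&=L(u-a)+\Phi^T(\Phi a-y),\\ \dot z&=\kappa\,g(\|r\|-\eta z),\qquad & a&=H_{(\lambda+z)/L}(u).\end{aligned}\tag{5}$$

The gains $\kappa,\eta$ are positive constants or positive continuous functions of time. The function $g$ is odd and increasing, and we specify it for $x\ge0$. There are two versions.

* **Radial version.** Take $L\ge2\|\Phi\|^2$, $g(x)=x^\alpha+x^\beta$ and $\psi(r)=g(\|r\|)\,r/\|r\|$, with $\psi(0)=0$. This is the type of nonlinearity used in [7]. Here
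$$T_g\le\frac1{1-\alpha}+\frac1{\beta-1}.$$

* **Node-wise version.** Take $\psi(r)=\lceil r\rfloor^\alpha+\lceil r\rfloor^\beta$ as in (3), $L\ge3\max_i\sum_j|Q_{ij}|$ and $g(x)=\frac12\max(x^\alpha,x,N^{(1-\beta)/2}x^\beta)$. Splitting the integral at $1$ and $\sqrt N$ gives
$$T_g=\frac2{1-\alpha}+\ln N+\frac2{\beta-1}.$$

In both versions $L\ge2\|\Phi\|^2$. To see that local solutions exist, use $\max(z,0)$ in the threshold and apply Peano's theorem. The condition $z\ge0$ is preserved, because $\dot z>0$ whenever $z<0$.

**Remark 2.** Freezing $z=0$ and setting $L=1$ in the node-wise equations gives (3). The constant $L$ does not multiply the velocity. It only sets the slope of the leak term $L(u-a)$, whose entries saturate at $\pm(\lambda+z)$. As in (3), the nonlinearity acts with unit gain on a subgradient of the objective, so the settling times below do not come from rescaling time.

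## 3. Fixed-Time Convergence of the Proposed System

We first identify the equilibria of (5) and then bound the time needed to reach them. This section applies to both versions.

### 3.1. Equivalence of Solutions

**Lemma 3.** *At every state of (5), $r\in\partial F_{\lambda+z}(a)$. The equilibria are the states with $z=0$ and $r=0$, and the set of their outputs is $S$.*

*Proof.* The relation $a=H_{(\lambda+z)/L}(u)$ is equivalent to $L(u-a)\in(\lambda+z)\partial\|a\|_1$, which gives the first claim. At an equilibrium, $\dot u=0$ forces $r=0$, and then $\dot z=0$ forces $z=0$. Hence $0\in\partial F_\lambda(a)$. Conversely, let $a^*\in S$. The state $z=0$, $u=a^*-\Phi^T(\Phi a^*-y)/L$ has output $a^*$ and zero residual. □

Expanding the quadratic part of the objective shows that, for $\theta>0$ and $r\in\partial F_\theta(a)$,

$$F_\theta(x)\ge F_\theta(a)+\langle r,x-a\rangle+\tfrac12\|\Phi(x-a)\|^2\quad\text{for all }x.\tag{6}$$

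In particular, all $a^*\in S$ have the same $\Phi a^*$, and therefore the same $\|a^*\|_1$.

### 3.2. Convergence Analysis

The following error terms do not depend on the choice of $a^*\in S$:

$$d=\operatorname{dist}(a,S),\quad e=\|\Phi(a-a^*)\|,\quad h=\|a\|_1-\|a^*\|_1,\quad\Delta=F_\lambda(a)-F_\lambda(a^*).\tag{7}$$

The term $h$ may be negative, while $\Delta\ge e^2/2$ by (6).

**Definition 2.** *Numbers $b,c$ with $0<c\le b\|\Phi\|$ form a sharpness pair for (2) if*

$$c\,d\le h+b\,e\quad\text{for all }a\in\mathbb R^N.\tag{8}$$

Inequalities of this kind are used to restart digital algorithms in [14, 15]. Section 4.1 shows that a sharpness pair always exists. Fix one, let $P=LI-Q\succeq\frac L2I$, and define

$$G=\Delta+\tfrac12r^TP^{-1}r,\qquad E=G+zh,\qquad V=\frac Ez+b^2z.\tag{9}$$

The function $V$ is defined for $z>0$. Up to an affine change of variables, $E+F_{\lambda+z}(a^*)$ is the forward–backward envelope [16] of $F_{\lambda+z}$. Dividing by $z$ produces a function that decreases both while the threshold rises and while it falls. The gains will be required to satisfy

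$$\eta\le\frac c4,\qquad\kappa\le\frac{\eta}{2b^2}.\tag{10}$$

**Lemma 4.** *Write $\rho=\|r\|$. The following properties hold, with $z>0$ in 2)–4).*

*1) $E$ is continuously differentiable in $(u,z)$, and $\dot E\le-\rho g(\rho)+h\dot z$ along (5).*

*2) $V\ge cd+\frac12b^2z$.*

*3) If $\rho\le cz/2$, then $G\le\frac58b^2z^2$ and $V\le\frac43b^2z$.*

*4) Whenever (10) holds, $\dot V\le-\frac38b^2\kappa\,g(\eta z/2)$.*

*Proof.* 1) Let $q=Lu-\Phi^Ty$, so that $r=q-Pa$. Expanding (9) and using $L\langle u-a,a\rangle=(\lambda+z)\|a\|_1$, we get

$$E=\tfrac12q^TP^{-1}q-\tfrac L2\|a\|^2+\tfrac12\|y\|^2-F_\lambda(a^*)-z\|a^*\|_1.$$

The function $\|a\|^2=\sum_i\max(|u_i|-(\lambda+z)/L,0)^2$ is continuously differentiable. Differentiation gives

$$\nabla_uE=LP^{-1}q-La=LP^{-1}r,\qquad\partial_zE=h.$$

It remains to show that

$$\langle LP^{-1}r,\psi(r)\rangle\ge\rho g(\rho).\tag{11}$$

In the radial version this follows from $LP^{-1}\succeq I$.

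In the node-wise version, $B=LP^{-1}-I=\sum_{k\ge1}(Q/L)^k$ is symmetric, with absolute row sums at most $1/2$. Write $\psi_i=\psi(r)_i$. Since $|\psi_i|$ is an increasing function of $|r_i|$,

$$|r_i\psi_j|+|r_j\psi_i|\le r_i\psi_i+r_j\psi_j.$$

Multiplying by $|B_{ij}|/2$ and summing gives $|\langle Br,\psi\rangle|\le\frac12\langle r,\psi\rangle$. Moreover,

$$\langle r,\psi\rangle=\sum_i\left(|r_i|^{1+\alpha}+|r_i|^{1+\beta}\right)\ge\max\left(\rho^{1+\alpha},\,\rho^2,\,N^{(1-\beta)/2}\rho^{1+\beta}\right)=2\rho g(\rho).$$

This proves (11).

2) By $G\ge e^2/2$ and (8),

$$V\ge\frac{e^2}{2z}-be+cd+b^2z\ge cd+\tfrac12b^2z.$$

3) Apply (6) with $\theta=\lambda+z$ and with $x$ the point of $S$ nearest to $a$. Together with (8), this gives

$$\Delta+zh+\tfrac12e^2\le\rho d\le\tfrac z2(h+be),$$

that is, $2\Delta+zh+e^2\le bze$. Using first $h\ge-be$ and then $\Delta\ge e^2/2$, we obtain

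$$\Delta\le bze-\tfrac12e^2\le\tfrac12b^2z^2,\qquad\Delta+zh\le bze-\tfrac32e^2\le\tfrac16b^2z^2.$$

In addition,

$$\tfrac12r^TP^{-1}r\le\frac{\rho^2}L\le\frac{c^2z^2}{8\|\Phi\|^2}\le\tfrac18b^2z^2.$$

Hence $G\le\frac58b^2z^2$ and $V\le(\frac16+\frac18+1)b^2z\le\frac43b^2z$.

4) When $V$ is differentiated using 1), the terms containing $h$ cancel:

$$\dot V\le-\frac{\rho g(\rho)}z+\left(b^2-\frac G{z^2}\right)\dot z.\tag{12}$$

There are two cases.

* If $\rho\ge\eta z$, then $0\le\dot z\le\kappa g(\rho)$. Since $G\ge0$ and $\eta\ge2b^2\kappa$,
$$\dot V\le-(\eta-b^2\kappa)g(\rho)\le-b^2\kappa\,g(\eta z).$$

* If $\rho<\eta z$, then $\dot z<0$ and 3) applies, so
$$\dot V\le-\frac{\rho g(\rho)}z-\tfrac38b^2\kappa\,g(\eta z-\rho).$$
For $\rho\ge\eta z/2$, the first term is at most $-\frac\eta2g(\eta z/2)\le-b^2\kappa g(\eta z/2)$. For $\rho<\eta z/2$, the second term is at most $-\frac38b^2\kappa g(\eta z/2)$.

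In each case the claimed bound follows. □

We can now state the main result.

**Theorem 1.** *Let $(b,c)$ be a sharpness pair for (2).*

*1) With the constant gains $\eta=c/4$ and $\kappa=c/(8b^2)$, system (5) is fixed-time stable. Every solution with $u(0)\in\mathbb R^N$ and $z(0)\ge0$ is constant, with $z=0$ and $a\in S$, for*

$$t\ge T_{\max}=288\,(b/c)^2\,T_g.\tag{13}$$

*2) More generally, suppose that (10) holds for all $t\ge t_0$. Let $\kappa_0,\eta_0$ be the minima of the gains on $[t_0,t_0+T]$, and suppose that $T\kappa_0\eta_0\ge9T_g$. Then every solution starting at time $t_0$ exists for all later times and rests at an equilibrium for $t\ge t_0+T$.*

*Proof.* We prove 2) first. Consider a maximal solution on $[t_0,t_+)$.

*Step 1: zeros of $z$ after $t_0$ are equilibria.* Suppose that $z(t_1)=0$ with $t_1>t_0$. Since $z\ge0$ at earlier times, $0\ge\dot z(t_1)=\kappa g(\rho(t_1))$. Hence $r(t_1)=0$.

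*Step 2: the solution cannot leave an equilibrium.* By Lemma 4.3) and (10), for $z>0$,

$$V>\tfrac43b^2z\quad\Longrightarrow\quad\rho>\tfrac c2z\ge2\eta z\quad\Longrightarrow\quad\dot z\ge\kappa g(\eta z)>0.\tag{14}$$

Suppose that $z$ becomes positive after the solution has been at an equilibrium. By Step 1, there are $t_1<t_2$ such that the state at $t_1$ is an equilibrium and $z>0$ on $(t_1,t_2]$. On this interval $V\ge V(t_2)>0$, by Lemma 4.2) and 4.4).

Since $z(t)\to0$ as $t\downarrow t_1$, (14) shows that $\dot z>0$ just after $t_1$. We also have $E(t_1)=h(t_1)=0$. For $t$ close to $t_1$, Lemma 4.1) therefore gives

$$E(t)\le\int_{t_1}^th\dot z\le z(t)\max_{[t_1,t]}|h|.$$

Hence $V(t)\le\max_{[t_1,t]}|h|+b^2z(t)$, which tends to $0$ as $t\downarrow t_1$. This is a contradiction. So $z$ stays zero, which forces $r=0$ and $\dot u=0$.

By Steps 1 and 2, there is $t^*\in[t_0,t_+]$ such that $z>0$ on $(t_0,t^*)$ and the solution rests at an equilibrium on $[t^*,t_+)$.

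*Step 3: bound on $t^*$.* Suppose that $t^*>t_0+T$. By (14) and Lemma 4.4), the function $V-\frac43b^2z$ is decreasing wherever it is positive. Hence $(t_0,t_0+T)$ splits into two consecutive intervals, either of which may be empty.

On the first interval, $V>\frac43b^2z$. By (14), $X=\eta_0z$ satisfies $\dot X\ge\kappa_0\eta_0g(X)$.

On the second interval, $z\ge3V/(4b^2)$. By Lemma 4.4), $X=3\eta_0V/(8b^2)$ satisfies $\dot X\le-\frac9{64}\kappa_0\eta_0g(X)$.

Applying Lemma 1 to both intervals gives

$$T\le\left(1+\frac{64}9\right)\frac{T_g}{\kappa_0\eta_0}<\frac{9T_g}{\kappa_0\eta_0},$$

contrary to the hypothesis. Thus $t^*\le t_0+T$.

*Step 4: global existence.* As $t\uparrow t^*$, the function $V$ is nonincreasing, so $z$ and $d$ are bounded by Lemma 4.2). Since $S$ is compact and $\|u-a\|_\infty\le(\lambda+z)/L$, the whole state is bounded. A bounded solution cannot end at a finite time, so $t^*<t_+$. The solution is constant after $t^*$, and $t_+=\infty$. This proves 2).

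For 1), take $t_0=0$ and note that $\kappa\eta=c^2/(32b^2)$, which gives (13). By Step 2 and Lemma 2, solutions that start near an equilibrium stay near it on $[0,T_{\max}]$. They are constant afterwards, so every equilibrium is Lyapunov stable. □

**Remark 3.** The two intervals in Step 3 describe how the feedback works. During the first, the threshold rises until it is comparable to the error measure $V$. During the second, the two stay comparable, $\frac12b^2z\le V\le\frac43b^2z$, and vanish together. The number of active nodes plays no role.

## 4. Settling Times and Their Limits

This section evaluates Theorem 1 for arbitrary dictionaries and for RIP dictionaries, and then shows that the RIP range is optimal. All results are analytical, and the numerical constants have not been optimized.

### 4.1. Arbitrary Dictionaries

**Lemma 5.** *For every $\Phi\ne0$ there is a pair $(b,c)$ that is a sharpness pair for all $y$ and all $\lambda>0$.*

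*Proof.* Hoffman's theorem [17] states that for each matrix $A$ there is $C>0$ such that

$$\operatorname{dist}(a,\{x:Ax\le f\})\le C\,\|\max(Aa-f,0)\|_\infty$$

for all $a$ and all $f$ for which the polyhedron is nonempty. We have

$$S=\left\{x:\ \Phi x=\Phi a^*,\ \ \sigma^Tx\le\|a^*\|_1\text{ for all }\sigma\in\{\pm1\}^N\right\}.$$

Only the right-hand sides depend on $y$ and $\lambda$. Hence $d\le C(e+\max(h,0))$, with $C$ depending only on $\Phi$.

Let $\varsigma$ be the smallest nonzero singular value of $\Phi$. There is $x$ with $\Phi x=\Phi a^*$ and $\|x-a\|\le e/\varsigma$. Optimality of $a^*$ gives $\|x\|_1\ge\|a^*\|_1$, so $h\ge-\sqrt Ne/\varsigma$. Therefore $\max(h,0)\le h+\sqrt Ne/\varsigma$. Take $b=1+\sqrt N/\varsigma$ and $c=\min(1/C,\,b\|\Phi\|)$. □

Hoffman constants can be hard to compute. The second part of the next result avoids them in the design of the system.

**Corollary 1.** *Let $\Phi\neq0$.*

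*1) For both versions of (5) there are constant gains, depending only on $\Phi$, for which the system is fixed-time stable with one bound valid for all $y$ and $\lambda>0$.*

*2) Fix any $\chi>0$, for example $\chi=1$, and run the radial version with*

$$\eta(t)=\chi(1+t)^{-1/8},\qquad\kappa(t)=\chi^{-1}(1+t)^{-3/8}.\tag{15}$$

*For any sharpness pair $(b,c)$, the system is fixed-time convergent with*

$$T_{\max}=1+2\max\left(\frac{4\chi}c,\frac{\sqrt2\,b}\chi\right)^8+81\,T_g^2.\tag{16}$$

*In particular, one bound is valid for all $y$ and $\lambda>0$.*

*Proof.* Part 1) follows from Theorem 1 and Lemma 5.

For 2), we first exclude blow-up before (10) becomes valid. Put $\zeta=\Phi a-y$. Then

$$\begin{aligned}\langle u,r\rangle&=(\lambda+z)\|a\|_1+L\|u-a\|^2+\|\zeta\|^2+\langle\zeta,\,y+\Phi(u-a)\rangle\\&\ge\lambda\|a\|_1+L\|u-a\|^2-\tfrac14\|y+\Phi(u-a)\|^2\\&\ge\lambda\|a\|_1+\tfrac34L\|u-a\|^2-\tfrac12\|y\|^2.\end{aligned}$$

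This is positive for large $\|u\|$, uniformly in $z$. Since $\dot u$ is a nonpositive multiple of $r$, the state $u$ is bounded. So is $r$, because $\|a\|\le\|u\|$. Hence $\dot z$ is bounded above, and solutions are global.

Condition (10) holds for $t\ge t_0:=\max(4\chi/c,\sqrt2b/\chi)^8$. On $[t_0,T_{\max}]$ we have $\kappa_0\eta_0=(1+T_{\max})^{-1/2}$, and

$$9T_g\sqrt{1+T_{\max}}\le\tfrac12\left(81T_g^2+1+T_{\max}\right)=T_{\max}-t_0.$$

Theorem 1.2) now applies. □

Part 2) asserts convergence only. We make no claim of Lyapunov stability during the initial period $[0,t_0]$.

### 4.2. Dictionaries with the Restricted Isometry Property

Let $\delta_{2s}$ be the least $\delta$ such that $(1-\delta)\|x\|^2\le\|\Phi x\|^2\le(1+\delta)\|x\|^2$ for all $2s$-sparse $x$. For $\delta<1/\sqrt2$, put

$$\varrho=\frac\delta{\sqrt{1-\delta^2}}<1,\qquad\tau=\frac1{\sqrt{1-\delta}}.$$

The next lemma is a form of the robust null space property. Its proof combines the polytope decomposition of Cai and Zhang [18] with the argument of [19, Theorem 6.13].

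**Lemma 6.** *If $\delta_{2s}\le\delta<1/\sqrt2$ and (2) has an $s$-sparse solution, then the following is a sharpness pair:*

$$b=\frac{2\tau\sqrt s}{1+\varrho},\qquad c=\frac{(1-\varrho)\sqrt s}{1+\varrho}.$$

*Proof.* Take any $v\in\mathbb R^N$ and any index set $\Gamma$ with $|\Gamma|\le s$, and put $\mu=\|v_{\Gamma^c}\|_1/s$. The set $\Gamma_1=\{i\notin\Gamma:|v_i|>\mu\}$ has $m<s$ elements. Write $v=x+w$, where $x$ is the restriction of $v$ to $\Gamma\cup\Gamma_1$.

We have $\|w\|_\infty\le\mu$ and $\|w\|_1\le(s-m)\mu$. The vertices of the polytope defined by these two bounds have at most $s-m$ nonzero entries. Hence $w$ is a convex combination of $(s-m)$-sparse vectors $w_j$, supported in $\operatorname{supp}w$, with $\|w_j\|\le\sqrt s\,\mu$. In particular, $\|w\|\le\sqrt s\,\mu$.

Suppose that $x\ne0$, and write $\|\Phi x\|^2=(1+\xi)\|x\|^2$ with $|\xi|\le\delta$. The joint support of $x$ and $w_j$ has at most $2s$ elements, so the corresponding principal submatrix $B$ of $Q-I$ has norm at most $\delta$. The component of $Bx$ along $x$ is $\xi x$, and $w_j\perp x$. Therefore

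$$|\langle\Phi x,\Phi w_j\rangle|=|\langle Bx,w_j\rangle|\le\sqrt{\delta^2-\xi^2}\,\|x\|\sqrt s\,\mu\le\varrho(1+\xi)\|x\|\sqrt s\,\mu.$$

The last inequality follows from $(\xi+\delta^2)^2\ge0$. Substituting into $\|\Phi x\|^2=\langle\Phi x,\Phi v\rangle-\langle\Phi x,\Phi w\rangle$ gives

$$\|v_\Gamma\|\le\|x\|\le\tau\|\Phi v\|+\varrho\sqrt s\,\mu.\tag{17}$$

This also holds when $x=0$.

Now let $a^*$ be the $s$-sparse solution, $\Gamma=\operatorname{supp}a^*$ and $v=a-a^*$. By (17),

$$h\ge s\mu-\sqrt s\,\|v_\Gamma\|\ge(1-\varrho)s\mu-\sqrt s\,\tau e,\qquad d\le\|x\|+\|w\|\le(1+\varrho)\sqrt s\,\mu+\tau e.$$

Eliminating $\mu$ gives (8). Finally, $c\le b\|\Phi\|$ because $\tau\|\Phi\|\ge1$. □

**Corollary 2.** *Suppose that $\delta_{2s}\le\delta<1/\sqrt2$ and that (2) has an $s$-sparse solution. With constant gains depending only on $s$ and $\delta$, both versions of (5) are fixed-time stable with*

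$$T_{\max}=\frac{1152\,T_g}{(1-\delta)(1-\varrho)^2}.\tag{18}$$

*For the radial version this bound depends only on $\delta,\alpha,\beta$. The same is true of the bound (16) for the gains (15) with $\chi=\sqrt s$.*

*Proof.* Insert the pair of Lemma 6 into (13) and (16). □

**Remark 4.** The sparsity hypothesis follows from the model (1) by a standard argument (cf. [20]). Assume the RIP condition of Corollary 2. Let $\omega$ be $s_0$-sparse, with $\|\Phi^T\varepsilon\|_\infty\le\lambda/2$ and $s>9s_0\frac{1+\delta}{1-\delta}$.

Take $a^*\in S$, $v=a^*-\omega$ and $\Gamma=\operatorname{supp}\omega$. The optimality condition $\Phi^T\varepsilon-Qv\in\lambda\partial\|a^*\|_1$ gives

$$\|\Phi v\|^2\le\tfrac{3\lambda}2\|v_\Gamma\|_1-\tfrac\lambda2\|v_{\Gamma^c}\|_1.$$

By (17), $\|v_\Gamma\|_1\le\tau\sqrt{s_0}\|\Phi v\|+\frac13\|v_{\Gamma^c}\|_1$. Hence $\|\Phi v\|\le\frac32\lambda\tau\sqrt{s_0}$. On the support of $a^*$ we have $|(Qv)_i|\ge\lambda/2$. If this support had $s$ or more elements, then $s\lambda^2/4\le(1+\delta)\|\Phi v\|^2$, contrary to the choice of $s$. So $a^*$ is $s$-sparse, however large the signal is relative to $\lambda$.

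**Remark 5.** If $\|Q-I\|\le\delta<1$, then $h\ge-\sqrt Nd$ and $d\le e/\sqrt{1-\delta}$. Thus $b=2\sqrt{N/(1-\delta)}$ and $c=\sqrt N$ form a sharpness pair, and (13) equals $1152\,T_g/(1-\delta)$. For the radial version, this has the form (4) with $\gamma$ and $N^{(\beta-1)/2}$ replaced by absolute constants.

### 4.3. Optimality of the Constant $1/\sqrt2$

The last result applies to any continuous system, whatever its number of states or the size of its gains. The matrix in the proof is of the type introduced by Davies and Gribonval [21].

**Proposition 2.** *Let $1/\sqrt2<\delta<1$. There are $s$, $M<N$, $y$ and $\lambda$ with the following property. Let $\mathcal C$ be the set of $M\times N$ matrices with $\delta_{2s}\le\delta$ for which (2) has an $s$-sparse solution. There are no $T<\infty$ and no finite-dimensional system $\dot x=f(t,x,\Phi)$, $a=o(x,\Phi)$, with $f$ and $o$ continuous, such that for every $\Phi\in\mathcal C$:*

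*(a) each solution of (2) is the output of a Lyapunov stable equilibrium;*

*(b) every trajectory has $a(T)\in S$.*

*Proof.* Take integers $s<n$, and put $\vartheta=s/n$, $N=s+n$ and $\nu=(\mathbf 1_s,-\vartheta\mathbf 1_n)$. Let $U$ have $M=N-1$ orthonormal rows spanning $\nu^\perp$. The $2s$ largest entries of $\nu$ in modulus carry the fraction $(1+\vartheta^2)/(1+\vartheta)$ of $\|\nu\|^2$. Hence, for $2s$-sparse $x$,

$$m\|x\|^2\le\|Ux\|^2\le\|x\|^2,\qquad m=\frac{\vartheta(1-\vartheta)}{1+\vartheta}.$$

The matrix $\Phi_0=\sqrt{2/(1+m)}\,U$ therefore has $\delta_{2s}\le(1-m)/(1+m)$. This tends to $1/\sqrt2$ as $\vartheta\to\sqrt2-1$. Fix $s$ and $n$ for which it is less than $\delta$.

Since $\mathbf 1_N\perp\nu$, there is $\zeta$ with $\Phi_0^T\zeta=\mathbf 1_N$. Put

$$\lambda=1,\qquad a'=(\mathbf 1_s,0),\qquad a''=a'-\nu=(0,\vartheta\mathbf 1_n),\qquad y=\Phi_0a'+\zeta.$$

Both $a'$ and $a''$ satisfy the optimality condition for $\Phi_0$. In particular, $\Phi_0\in\mathcal C$.

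Let $\Phi_k$ be $\Phi_0$ with its last $n$ columns multiplied by $1-1/k$. Then

$$\Phi_k^T(y-\Phi_ka')=\left(\mathbf 1_s,\,(1-1/k)\mathbf 1_n\right).$$

So $a'$ is a solution for $\Phi_k$, and every solution is supported on the first $s$ coordinates. Those columns are independent, so $a'$ is the only solution. Also, $\Phi_k\in\mathcal C$ for large $k$.

By (a), the system for $\Phi_0$ has a stable equilibrium $x^*$ with output $a''$, and no trajectory leaves $x^*$. Start the system for $\Phi_k$ at $x^*$. By Lemma 2, its output at time $T$ tends to $a''$ as $k\to\infty$. By (b), that output equals $a'\ne a''$, which is a contradiction. □

For $\delta<1/\sqrt2$, the radial version of (5) with $L=2\|\Phi\|^2$ satisfies (a) and (b), by Lemma 3 and Corollary 2. The boundary case $\delta=1/\sqrt2$ is not decided here.

## 5. Conclusion

The signed-power LCA with a constant threshold cannot converge in fixed time from underdetermined measurements. Letting the threshold follow the residual removes this obstruction for every nonzero dictionary, with a settling time independent of the initial state, $y$ and $\lambda$. When $\delta_{2s}<1/\sqrt2$ and the solution is $s$-sparse, the bound is dimension-free for the radial system and logarithmic in $N$ for the node-wise system. Two questions remain open: whether that logarithm is necessary, and whether the factor $(b/c)^2$ in (13) can be reduced to $b/c$ by adding inertia.
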